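# The Cost of Path-Controlling a Continuum Ensemble of Formation Systems over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen gave conditions under which one common input keeps a continuum of formation systems, each with $N>n+1$ agents in $\mathbb R^n$, within any distance $\epsilon$ of a smooth nondegenerate target trajectory. We estimate the least $L^1$ norm of such an input. Let $\ell=\log_2(1/\epsilon)$.

For every digraph and every analytic parameterization by a closed manifold of positive dimension, translating a generic smooth ensemble by one unit costs more than any power of $1/\epsilon$. For some $C^\alpha$ ensembles it costs at least $2^{(1-o(1))\ell^2/(2\alpha)}$. If the parameterization functions are trigonometric polynomials along an embedded analytic circle, then some analytic ensembles require $\epsilon^{-\log_2\ell+O(1)}$.

Conversely, suppose that the digraph is strongly connected, that $N\ge4$, and that the parameterization functions are the constant $1$ and the coordinates of an embedding. We prove a matching upper bound for every analytic target. We also match the $C^\alpha$ bound, including its constant, when $N\ge n+4$ and the initial profile is null-homotopic.

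## 1. Introduction

In ensemble control, a whole family of systems receives the same input. Controllability is usually proved by showing that Lie brackets produce polynomials in the parameter, and that these polynomials are dense. Higher accuracy then has two effects: it calls for longer brackets, and it narrows the tube in which the brackets must be executed. We measure the combined price for formation systems.

*Ensemble formation system.* We use the model of Chen [1]. Let $G=(V,E)$ be a digraph on vertices $v_1,\dots,v_N$. Let $\Sigma$ be a compact real analytic manifold, of positive dimension and without boundary, and let $\rho_1,\dots,\rho_r:\Sigma\to\mathbb R$ be analytic **parameterization functions**. For each $\sigma\in\Sigma$, the positions of $N$ agents in $\mathbb R^n$ form the rows of a matrix $X_\sigma\in\mathbb R^{N\times n}$, which obeys

$$
\dot X_\sigma(t)=\sum_{v_iv_j\in E}\sum_{s=1}^r u_{ij,s}(t)\,\rho_s(\sigma)\,A_{ij}X_\sigma(t),\qquad A_{ij}:=e_i(e_j-e_i)^\top . \tag{1}
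$$

We assume $N>n+1$ throughout. Suppose that $G$ is strongly connected, that the $\rho_s$ separate points, and that one of them vanishes nowhere. Then every smooth trajectory of nondegenerate configurations can be tracked to any tolerance $\epsilon$, uniformly in $t$ and $\sigma$ [1, Theorem 3.1]. That theorem does not bound the input.

*Outline of contribution.* Let $J$ be the least $L^1$ norm of an input that achieves tolerance $\epsilon$, and let $\ell=\log_2(1/\epsilon)$. We show that no choice of digraph or parameterization functions makes $J$ polynomial in $1/\epsilon$ for all smooth targets. The worst-case estimates for $\log_2J$ are as follows.

| Targets | Lower bound, for some translation | Upper bound, for every target |
|---|---|---|
| analytic | $\ell\log_2\ell-O(\ell)$ | $\ell\log_2\ell+O(\ell)$ |
| smooth | any prescribed $o(\ell^2)$ | $o(\ell^2)$ |
| $C^\alpha$ | $\ell^2/(2\alpha)-O(\ell\log\ell)$ | $\ell^2/\alpha+O(\ell\log\ell)$ |
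| $C^\alpha$, null-homotopic, $N\ge n+4$ | $\ell^2/(2\alpha)-O(\ell\log\ell)$ | $\ell^2/(2\alpha)+O(\ell^{3/2})$ |

The lower bounds hold for every digraph. The analytic one needs a circle in $\Sigma$ on which the $\rho_s$ are trigonometric polynomials. The upper bounds need $G$ strongly connected, $N\ge4$, $\rho_1\equiv1$, and $(\rho_2,\dots,\rho_r)$ an embedding. A sphere with its coordinate functions and the constant $1$ meets both requirements on the parameterization.

The constant $1/(2\alpha)$ reflects a feature of formations. More than $n+1$ points in $\mathbb R^n$ satisfy affine dependencies, so some large transformations hardly move the agents, and a controller can use them without leaving the tube. This has a strong effect on the cost. Under the assumptions of the upper bounds, with $N\ge n+4$, any $C^\alpha$ target whose formations are affine images of one another has polynomial cost. In the hard examples, by contrast, all agents have the same constant velocity, but the dependencies vary with $\sigma$.

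*Literature review.* The case of a single formation is due to Chen, Belabbas and Başar [2]. Lie algebraic criteria for ensembles appear in [1, 3, 4, 5]. They are qualitative, and the path-controllability results rest on approximation by oscillatory inputs [7]. For Bloch ensembles, Beauchard, Coron and Rouchon [6] estimate the time needed to produce a power of the parameter by nested commutators, with a view to reaching a terminal state. For finite-dimensional systems, Jean [8] and Jean and Prandi [9] obtain power laws for the cost of following a path in a sub-Riemannian tube. We know of no earlier superpolynomial lower bound, or matching upper bound, for tracking with a continuum ensemble.

Several of our tools are classical. The change of variables in Lemma 1 is the first step of averaging, and the examples are lacunary series [12]. The recursion by balanced commutators resembles the Solovay–Kitaev algorithm [10]. The manipulation of elementary matrices and their conjugates comes from algebraic $K$-theory; see [11].

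*Organization of the paper.* Section 2 fixes notation and Section 3 states the results. The lower bounds are proved in Section 4 and the upper bounds in Section 5. An approximation lemma is proved in the Appendix.

## 2. Definitions and notations

*1. Matrices.* The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$, and $\mathbf 1=\sum_ie_i$. The first basis vector of $\mathbb R^n$ is $\mathbf e$. Put
$$\mathbb A=\{A\in\mathbb R^{N\times N}\mid A\mathbf 1=0\},\qquad \mathbb A^*=\{A\in\mathbb A\mid \operatorname{tr}A=0\}.$$
We write $\|\cdot\|$ for the operator norm of a matrix, and for its supremum when the matrix depends on $\sigma$.

*2. Configurations.* Let $Q$ be the set of **nondegenerate** configurations, namely the $X\in\mathbb R^{N\times n}$ whose rows affinely span $\mathbb R^n$. We use three facts from [1, Lemma 1, Proposition 5.2, Theorem 4.1]:

- (F1) $Q$ is open and path-connected.
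- (F2) $\{AX\mid A\in\mathbb A^*\}=\mathbb R^{N\times n}$ for every $X\in Q$.
- (F3) If $G$ is strongly connected, then the $A_{ij}$ with $v_iv_j\in E$ generate the Lie algebra $\mathbb A$.

*3. Profiles and targets.* A **profile** is a continuous map $X:\Sigma\to Q$. It is **null-homotopic** if it is homotopic in $Q$ to a constant map. A **target** is a continuous map $\hat X:[0,1]\times\Sigma\to Q$. It is smooth, or analytic, if it is so jointly in $(t,\sigma)$. For $\alpha>0$, it is of class $C^\alpha$ if $t\mapsto\hat X(t)$ is Lipschitz into the Hölder space $C^\alpha(\Sigma,\mathbb R^{N\times n})$.

*4. Inputs.* The **cost** of an input is $\|u\|_1=\int\sum|u_{ij,s}(t)|\,dt$. Rescaling time in (1) preserves the cost. The transition matrix of (1) from time $t'$ to time $t$ is $\Phi(t,t')$. It depends on $\sigma$ and satisfies $\Phi\mathbf 1=\mathbf 1$.

*5. Asymptotics.* We write $\log$ for $\log_2$, and $\ell=\log(1/\epsilon)$. Estimates refer to $\epsilon\to0$. Implied constants may depend on the system and the target.

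## 3. Tracking cost of formation systems

**Definition 1.** The **tracking cost** $J(\hat X,\epsilon)$ is the infimum of $\|u\|_1$ over the inputs for which the solution of (1) with $X(0)=\hat X(0)$ satisfies
$$\|X_\sigma(t)-\hat X_\sigma(t)\|\le\epsilon,\qquad\forall (t,\sigma)\in[0,1]\times\Sigma .$$
It is $+\infty$ if there is no such input.

### 3.1 Lower bounds

The **translation** of a profile $X$ is the target $\hat X_\sigma(t)=X_\sigma+t\mathbf 1\mathbf e^\top$.

**Theorem 3.1.** *Let the digraph $G$ and the analytic functions $\rho_s$ be arbitrary, and let $J$ be the tracking cost of the translation of $X$.*

1. *For a residual set of smooth profiles $X$, in the $C^\infty$ topology, $\epsilon^hJ\to\infty$ for every $h$.*
2. *For every $\alpha>0$, there is a $C^\alpha$ profile with $\log J\ge \ell^2/(2\alpha)-O(\ell\log\ell)$.*
3. *For every function $\phi(\ell)=o(\ell^2)$, there is a smooth profile with $\log J\ge\phi(\ell)$ for all large $\ell$.*
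4. *If $\Sigma$ contains an analytically embedded circle on which every $\rho_s$ is a trigonometric polynomial, then there is an analytic profile with $\log J\ge\ell\log\ell-O(\ell)$.*

*In items 2–4, the profile can be chosen arbitrarily close to any constant profile, and hence null-homotopic.*

### 3.2 Upper bounds

**Theorem 3.2.** *Let $G$ be strongly connected and $N\ge4$. Suppose that $\rho_1\equiv1$ and that $(\rho_2,\dots,\rho_r):\Sigma\to\mathbb R^{r-1}$ is an embedding. Let $J=J(\hat X,\epsilon)$.*

1. *If $\hat X$ is analytic, then $\log J\le\ell\log\ell+O(\ell)$.*
2. *If $\hat X$ is $C^\alpha$, then $\log J\le\ell^2/\alpha+O(\ell\log\ell)$. In particular, $\log J\le o(\ell^2)$ for smooth targets.*
3. *If $\hat X$ is $C^\alpha$, $N\ge n+4$, and $\hat X(0)$ is null-homotopic, then $\log J\le\ell^2/(2\alpha)+O(\ell^{3/2})$.*
4. *If $\hat X$ is $C^\alpha$, $N\ge n+4$, and for each $t$ the configurations $\hat X_\sigma(t)$ are images of one another under affine maps of $\mathbb R^n$, then $J\le\epsilon^{-O(1)}$.*

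*Sketch of proof.* Both theorems come from the price of doubling the polynomial degree in $\sigma$. Suppose that motions of degree $k$ can have amplitude at most $\eta$ inside the tube. A commutator of two of them has degree $2k$ and amplitude $\eta^2$. Restoring the amplitude $\eta$ therefore multiplies the cost by about $1/\eta$.

One can always take $\eta\approx\epsilon$. For a $C^\alpha$ profile, approximate affine dependencies allow $\eta\approx\epsilon k^\alpha$, and lacunary profiles allow essentially no more. Summing over $k=2^j$ gives $\sum_j(\ell-\alpha j)_+\approx\ell^2/(2\alpha)$. Section 4 shows that no input avoids this price. Section 5 attains it through exact group identities.

## 4. Tame intervals and lower bounds

Fix an analytically embedded circle $\Gamma\subset\Sigma$, with angle $\theta$. One may take a circle in a chart if $\dim\Sigma\ge2$, and a component of $\Sigma$ otherwise. In this section, suprema are taken over $\Gamma$.

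Fix also an increasing sequence of finite-dimensional spaces $\mathcal T_k\subset C(\Gamma)$ with $\mathcal T_k\mathcal T_m\subset\mathcal T_{k+m}$. These will be either the trigonometric polynomials of degree at most $k$, or the polynomials of degree at most $k$ in the $\rho_s$. Let $\mathcal V_k$ consist of the maps $\Gamma\to\mathbb A$ with entries in $\mathcal T_k$.

Let $X$ be a profile. For continuous $M:\Gamma\to\mathbb A$, define the seminorm
$$[M]:=\min_{\zeta\in\mathbb R^n}\|MX-\mathbf 1\zeta^\top\| .$$
Let $\Lambda(k)\in[0,\infty]$ be the least constant such that $\|P\|\le\Lambda(k)[P]$ for all $P\in\mathcal V_k$, with $\Lambda(k)=\infty$ if there is none.

Finally, let $k_0$ be a positive integer, possibly depending on $\epsilon$, such that on $\Gamma$
$$\rho_s=\sum_{m\ge1}\rho_{s,m},\qquad \rho_{s,m}\in\mathcal T_{mk_0},\qquad\|\rho_{s,m}\|\le C_0\,\epsilon^{m-1}. \tag{2}$$

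The main estimate of the section is the following.

**Proposition 4.1.** *There is a $c>0$, depending only on $C_0$ and $\|X\|$, with the following property. If $1\le\lambda_0\le\dots\le\lambda_h\le c/\epsilon$ and $\lambda_j\ge\Lambda(2^jk_0)$ for all $j$, then the translation of $X$ satisfies*
$$J\ \ge\ c\,\epsilon\prod_{j=0}^h\frac{c}{\lambda_j\epsilon}.$$

### 4.1 Tame intervals

Fix an input that tracks the translation to within $\epsilon$, and let $\Delta(t)$ be the tracking error. If $M=\Phi(t,t')-I$, then $M\mathbf 1=0$ gives
$$MX-(t-t')\mathbf 1\mathbf e^\top=\Delta(t)-\Delta(t')-M\Delta(t').$$
Consequently,
$$\|\Phi(t,t')-I\|\le1\quad\Longrightarrow\quad[\Phi(t,t')-I]\le3\epsilon. \tag{3}$$

For $\lambda\ge1$, put $|M|_\lambda:=\max\{\|M\|,\lambda[M]\}$. For $\mathbb A$-valued $M'$ we have $M'MX=M'(MX-\mathbf 1\zeta^\top)$, so $[M'M]\le\|M'\|[M]$. Thus $|\cdot|_\lambda$ is a submultiplicative norm. We adjoin the identity by setting $|aI+M|_\lambda=|a|+|M|_\lambda$.

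**Definition 2.** Let $\lambda\ge1$ and $\eta:=20\lambda\epsilon<1$. A closed subinterval of $[0,1]$ is **$(k,\lambda)$-tame** if, for all $t'\le t$ in it, there is an expansion
$$\Phi(t,t')=I+\sum_{m\ge1}P_m,\qquad P_m\in\mathcal V_{mk},\qquad|P_m|_\lambda\le\eta^m .$$

If $\lambda'\ge\lambda$, then $|P|_{\lambda'}\le(\lambda'/\lambda)|P|_\lambda$. Hence a $(k,\lambda)$-tame interval is $(k,\lambda')$-tame, as long as $20\lambda'\epsilon<1$.

The next lemma says that about $1/\eta$ tame intervals are needed to double the degree. Its conclusion has the same $\eta$ as its hypothesis, so it can be iterated an unbounded number of times.

**Lemma 1.** *If $\lambda\ge\Lambda(k)$ and $q\eta\le10^{-4}$, then the union of $q$ consecutive $(k,\lambda)$-tame intervals is $(2k,\lambda)$-tame.*

*Proof.* Write $|\cdot|$ for $|\cdot|_\lambda$. A subinterval of the union splits into at most $q$ consecutive pieces, each contained in a tame interval. Let $I+\sum_mP_{i,m}$ be the expansion for the $i$th piece. With a formal variable $z$, put
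$$g_i(z)=I+\sum_{m\ge1}z^mP_{i,m},\qquad F_i=g_i\cdots g_1,\qquad S_i=P_{1,1}+\dots+P_{i,1},\qquad S_0=0.$$
Then $F_i(1)$ is a transition matrix. The coefficient of $z^m$ in $F_i$ lies in $\mathcal V_{mk}$, and the coefficient of $z$ is $S_i$. On power series we use the norm
$$\mathcal N\Big(\sum_{m\ge0}z^mC_m\Big):=\sum_{m\ge0}\eta^{-\lceil m/2\rceil}|C_m| .$$
It is submultiplicative because $m\mapsto\lceil m/2\rceil$ is subadditive.

We prove by induction that $|S_i|\le\eta/4$. Assume this for the indices below $i$, so that $|S_j|\le2\eta$ for all $j\le i$. For $1\le j\le i$, set
$$D_j:=(I+zS_j)^{-1}g_j\,(I+zS_{j-1}).$$
The coefficient of $z$ in $D_j$ is zero. The norms of the other coefficients are dominated by the coefficients of $(1-2\eta z)^{-3}$, so the $m$th has norm at most $(6\eta)^m$. Therefore
$$\mathcal N(D_j-I)\le\sum_{m\ge2}6^m\eta^{\lfloor m/2\rfloor}=\frac{252\eta}{1-36\eta}\le300\eta .$$
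It follows that $\mathcal N(D_i\cdots D_1-I)\le e^{0.03}-1<1/32$. By telescoping, $F_i=(I+zS_i)D_i\cdots D_1$. Since $\mathcal N(I+zS_i)\le3$, the remainder $R_i:=F_i-I-zS_i$ satisfies
$$\mathcal N(R_i)\le\tfrac3{32},\qquad|R_i(1)|\le\tfrac3{32}\eta. \tag{4}$$

In particular $\|F_i(1)-I\|\le1$, and (3) gives
$$\lambda[S_i]\le3\lambda\epsilon+|R_i(1)|\le\big(\tfrac3{20}+\tfrac3{32}\big)\eta<\tfrac14\eta .$$
Since $S_i\in\mathcal V_k$ and $\lambda\ge\Lambda(k)$, we also have $\|S_i\|\le\lambda[S_i]$. This closes the induction.

By (4), the full product $F=\sum_mz^mC_m$ satisfies $\mathcal N(F-I)\le\frac14+\frac3{32}<1$. Thus $P'_m:=C_{2m-1}+C_{2m}$ lies in $\mathcal V_{2mk}$ and has $|P'_m|\le\eta^m$. Evaluation at $z=1$ gives the required expansion. ∎

*Proof of Proposition 4.1.* Put $\eta_j=20\lambda_j\epsilon$ and $A_m(t)=\sum u_{ij,s}(t)\rho_{s,m}A_{ij}\in\mathcal V_{mk_0}$. By (2),
$$\sum_{m\ge1}\eta_0^{-m}|A_m(t)|_{\lambda_0}\le\frac C\epsilon\sum|u_{ij,s}(t)|,$$
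where $C$ depends only on $C_0$ and $\|X\|$. Expand the transition matrix of $\sum_mz^mA_m(t)$ in its Peano–Baker series, and collect the coefficient $P_m\in\mathcal V_{mk_0}$ of $z^m$. On an interval where the input has cost at most $c\epsilon$, we get
$$\sum_{m\ge1}\eta_0^{-m}|P_m|_{\lambda_0}\le e^{Cc}-1\le1$$
for small $c$. Every such interval is therefore $(k_0,\lambda_0)$-tame.

Let $q_j=\lfloor10^{-4}/\eta_j\rfloor$. For small $c$ we have $q_j\ge c/(\lambda_j\epsilon)\ge1$. Suppose that $\|u\|_1\le c\epsilon\,q_0\cdots q_h$. Then $[0,1]$ splits into $q_0\cdots q_h$ intervals that are $(k_0,\lambda_0)$-tame. Merge them by Lemma 1 in groups of $q_0$, then $q_1$, and so on, raising $\lambda$ after each round. We conclude that $[0,1]$ is $(2^{h+1}k_0,\lambda_h)$-tame. Hence
$$\|\Phi(1,0)X-X\|\le2\eta_h\|X\|\le40c\|X\| .$$
The tracking condition makes the left side at least $\sqrt N-\epsilon$. This is a contradiction for small $c$. ∎

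### 4.2 Proof of Theorem 3.1

We first construct profiles for which $\Lambda$ grows slowly. Let $a_1\ge a_2\ge\dots>0$ be summable. Define $\xi:\Gamma\to\mathbb R^N$ by
$$\xi_j(\theta)=\sum_{m\ge1,\ m\equiv j\ (\mathrm{mod}\ N)}a_m\cos(2^m\theta).$$

**Lemma 2.** *Let $\mathcal T_k$ be the trigonometric polynomials. Suppose that $X=X^0+\tau\xi\mathbf e^\top$ on $\Gamma$, with $X^0$ constant and $\tau>0$. Then, for every integer $\nu\ge0$,*
$$\Lambda(2^\nu)\le\frac{6N}{\tau\,a_{\nu+N+2}} .$$

*Proof.* Let $k=2^\nu$, $P\in\mathcal V_k$ and $\zeta\in\mathbb R^n$. The $(i,1)$ entry of $PX-\mathbf 1\zeta^\top$ has the form $f=p+\tau\sum_jP_{ij}\xi_j$ with $p\in\mathcal T_k$. Given $j$, choose $m\equiv j \pmod N$ with $\nu+3\le m\le\nu+N+2$.

The function $f(\theta)e^{-\sqrt{-1}\,2^m\theta}$ is the sum of $\frac12\tau a_mP_{ij}$ and of terms with no frequency in $(-3k,3k)$. The de la Vallée Poussin operator preserves frequencies in $[-k,k]$, annihilates those outside $(-2k,2k)$, and has norm at most $3$ on $C(\Gamma)$ [12]. Hence $\tau a_m\|P_{ij}\|\le6\|f\|$. The lemma follows from $\|P\|\le N\max_{i,j}\|P_{ij}\|$. ∎

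*Proof of Theorem 3.1.* We begin with items 2–4, where $\mathcal T_k$ is the trigonometric filtration. Extend $\xi$ to $\Sigma$ with the same regularity. In the Hölder and smooth cases, use a tubular neighborhood and a cutoff. In the analytic case, use the theorem of Cartan and Grauert that an analytic function on a closed analytic submanifold extends analytically to the ambient manifold [13]. For $X^0\in Q$ and small $\tau$, the map $X=X^0+\tau\xi\mathbf e^\top$ is a profile.

The Fourier coefficients of the $\rho_s$ decay exponentially. Splitting their series into blocks of length $k_0$ gives (2) with $k_0=2^{\nu_0}$ and $\nu_0=O(\log\ell)$. In item 4, we take $\Gamma$ to be the given circle, and $\nu_0$ is constant.

Write $a_m=2^{-b_m}$. By Proposition 4.1 and Lemma 2, there is a constant $C$ such that
$$\log J\ \ge\ \sum_{\nu\ge\nu_0}\big(\ell-b_{\nu+N+2}-C\big)_+-\ell-C, \tag{5}$$
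provided that the sum is positive.

*Item 2.* Take $b_m=\alpha m+2\log m$. The series for $\xi$ converges in $C^\alpha$, and (5) gives $\ell^2/(2\alpha)-O(\ell\log\ell)$.

*Item 4.* Take $b_m=2^m$, so that $\xi$ is analytic. The sum in (5) has $\log\ell-O(1)$ positive terms, and the corresponding $b_m$ add up to $O(\ell)$. This gives $\ell\log\ell-O(\ell)$.

*Item 3.* For a large fixed $\ell_0$, put
$$\psi(\ell)=\sqrt\ell+\sup_{\ell_0\le x\le\ell}\frac{3|\phi(x)|}{x},\qquad b_m=\tfrac13\inf\{x\ge\ell_0\mid\psi(x)\ge m\}.$$
Since $\psi(\ell)=o(\ell)$, we have $b_m/m\to\infty$, so $\xi$ is smooth. Also $b_m\le\ell/3$ whenever $m\le\psi(\ell)$. Thus at least $\psi(\ell)-O(\log\ell)$ terms of (5) exceed $\ell/2$, and $\log J\ge\phi(\ell)$ for large $\ell$.

*Item 1.* Now let $\mathcal T_k$ be the polynomials in the $\rho_s$, so that (2) holds with $k_0=1$. We have $\Lambda(k)<\infty$ exactly when the linear map $(P,\zeta)\mapsto PX-\mathbf 1\zeta^\top$ is injective on the finite-dimensional space $\mathcal V_k\times\mathbb R^n$. This is an open condition on $X$.

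To see that it is dense, choose a smooth $\xi:\Sigma\to\mathbb R^N$ whose components are nonzero on $\Gamma$ and have disjoint supports that do not cover $\Gamma$. Suppose that $P\xi\mathbf e^\top=\mathbf 1\zeta^\top$. Then $\zeta=0$ and each entry of $P$ vanishes on an arc, so $P=0$ by analyticity. The map associated with $\xi\mathbf e^\top+\tau^{-1}X$ is therefore injective for all but finitely many $\tau$, since its Gram determinant is a nonzero polynomial in $\tau^{-1}$. The same holds for $X+\tau\xi\mathbf e^\top$, which proves density.

Hence all $\Lambda(k)$ are finite on a residual set. For such profiles, Proposition 4.1 gives $J\ge c_h\epsilon^{-h}$ for every fixed $h$ and all small $\epsilon$. ∎

## 5. Affine dependencies and upper bounds

We now work under the assumptions of Theorem 3.2. We rescale the $\rho_s$ so that $|\rho_s|\le1/2$ for $s\ge2$, which changes costs by a bounded factor. Suprema are taken over $\Sigma$. A quantity is **moderate** if it is at most $2^{O(\ell)}$.

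Set $\delta=\epsilon^2$ and
$$y_s:=\frac{e^{\delta\rho_s}-1}{\delta}\in[-1,1],\qquad 2\le s\le r .$$
We use these coordinates because system (1) generates them exactly. A **polynomial of degree $k$** will mean a polynomial in the $y_s$, of degree at most $k$ in each variable, with moderate supremum on $[-1,1]^{r-1}$. The following lemma is proved in the Appendix.

**Lemma 3.** *If $f$ lies in a bounded subset of $C^\alpha(\Sigma)$ and $k\ge1$, then $f$ is within $O(k^{-\alpha}\|f\|_{C^\alpha})$ of a polynomial of degree $k$. If $f$ lies in a bounded set of functions holomorphic on a fixed complex neighborhood of $\Sigma\subset\mathbb R^{r-1}$ and real on its real points, then $f$ is within $O(\epsilon^2)$ of a polynomial of degree $O(\ell)$.*

In Sections 5.1 and 5.2 we fix a time and let $X$ be the target profile at that time. No implied constant depends on this time.

### 5.1 Available matrices

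For a matrix function $M$ on $\Sigma$, put
$$|M|_*:=\max\{\|M\|,\ \|MX\|/\epsilon\}.$$
This norm is submultiplicative. The **outcome** of an input is its final transition matrix, and its **width** is $\sup_t\ln(1+|\Phi(t,0)-I|_*)$.

**Definition 3.** A matrix function $Z$ with $Z^2=0$ is **$(L,w)$-available** if there is an integer $m\ge1$ such that, for every $t\in[-1,1]$, the matrix $I+tZ/m$ is the outcome of an input of cost at most $L/m$ and width at most $w$.

**Lemma 4.** *Let $Z_1,\dots,Z_q$ be $(L,w)$-available, and suppose that $|t_i|\le1$ and $|t_iZ_i|_*\le\eta$. Then $\prod_i(I+t_iZ_i)$ is the outcome of an input of cost at most $qL$ and width at most $w+q\eta$.*

*In particular, if $Z^2=0$ and $I+tZ/m$ is such a product for every $|t|\le1$, then $Z$ is $(mqL,w+q\eta)$-available.*

*Proof.* Realize $I+t_iZ_i=(I+t_iZ_i/m_i)^{m_i}$ by repetition, and concatenate these inputs. At any time, the transition matrix is the product of the transition matrix of the current repetition and of at most $q$ factors $I+\vartheta_it_iZ_i$, with $0\le\vartheta_i\le1$. The function $g\mapsto\ln(1+|g-I|_*)$ is subadditive under products, which gives the bound on the width. ∎

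We say that $Z$ is **derived** from a family if $(L,w)$-availability of all its members makes $Z$ $(2^{O(\ell)}L,\,w+O(\epsilon))$-available. Derivations can be composed a bounded number of times. For matrices of moderate norm, Lemma 4 gives two rules.

*Sum rule.* Suppose that $Z_iZ_j=0$ for all $i,j\le q$, and that $q$ and the absolute values of the scalars $c_i$ are moderate. Then $\sum c_iZ_i$ is derived from the $Z_i$. Indeed,
$$I+\frac tm\sum_i c_iZ_i=\prod_i\Big(I+\frac{tc_i}{m}Z_i\Big),$$
and a moderate $m$ ensures $|c_i|/m\le1$ and $|c_iZ_i/m|_*\le\epsilon/q$.

*Product rule.* If $Z^2=Z'^2=Z'Z=0$, then $ZZ'$ is derived from $Z$ and $Z'$. Indeed, under these relations,
$$(I+Z)(I+Z')(I-Z)(I-Z')=I+ZZ'. \tag{6}$$
Apply (6) to $tZ/m$ and $Z'/m$, with $m$ moderate and so large that both have $|\cdot|_*$-norm at most $\epsilon$.

We next introduce matrix units. Label the vertices so that $v_1v_N\in E$. For $1\le b<N$, define
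$$B_{ab}:=e_a(e_b-e_N)^\top\quad(a<N),\qquad B_{Nb}:=\mathbf 1(e_b-e_N)^\top .$$
These matrices form a basis of $\mathbb A$, and $B_{11}=-A_{1N}$. The product $B_{ab}B_{cd}$ equals $B_{ad}$ if $b=c$, and is zero otherwise. Call $(a,b)$ **admissible** if $a\ne b$ and $b\ne N$.

A **frame** is a product $g$ of a bounded number of matrices $I+p_iB_{c_id_i}$, with admissible pairs and uniformly bounded functions $p_i$. We call the $p_i$ its **entries**, and put $B^g_{ab}=gB_{ab}g^{-1}$. A scalar function $f$ is available **in the frame $g$** if $fB^g_{ab}$ is available for every admissible pair.

**Lemma 5.** *Let $f,f'$ have moderate suprema, and let $p$ be bounded.*

1. *The function $f$ in the frame $g$ is derived from the matrix $fB_{12}^g$ and the function $1$ in the frame $g$.*
2. *The function $ff'$ in the frame $g$ is derived from $f$ and $f'$ in that frame.*
3. *For admissible $(c,d)$, the function $f$ in the frame $g'=g(I+pB_{cd})$ is derived from $1,p,f$ in the frame $g$.*

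*Proof.* For item 1, multiply by $B^g_{a'a}$ on the left or by $B^g_{bb'}$ on the right. By the product rule, an admissible pair $(a,b)$ with $a\ne N$ can be changed to $(a',b)$ for any $a'\notin\{a,b\}$, or to $(a,b')$ for any $b'\notin\{a,b,N\}$. Since $N-1\ge3$, these changes lead from $(1,2)$ to every admissible pair.

For item 2, choose $c\notin\{a,b,N\}$ and write $ff'B^g_{ab}=(fB^g_{ac})(f'B^g_{cb})$.

For item 3, suppose first that $(a,b)\ne(d,c)$. Then
$$B^{g'}_{ab}=\begin{cases}B^g_{ab}+pB^g_{cb}&\text{if }a=d,\\ B^g_{ab}-pB^g_{ad}&\text{if }b=c,\\ B^g_{ab}&\text{otherwise,}\end{cases}$$
so item 2 and the sum rule apply. If $(d,c)$ is admissible, choose $j\notin\{c,d,N\}$ and write $fB^{g'}_{dc}=(fB^{g'}_{dj})B^{g'}_{jc}$. Both factors are covered by the first case. ∎

### 5.2 Doubling the degree

Let $T_j$ be the Chebyshev polynomials. Denote by $H(k,L,w)$ the following statement:

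> For all $2\le s\le r$ and $0\le j\le k$, the function $T_j(y_s)$ is $(L,w)$-available in the frame $I$.

If $k$ is moderate, then every polynomial of degree $k$ is derived from these functions. Indeed, its expansion in products of Chebyshev polynomials has moderately many terms, with moderate coefficients. Lemma 5(2) and the sum rule therefore apply.

**Lemma 6.** *The statement $H(1,2^{O(\ell)},O(\epsilon))$ holds.*

*Proof.* First use only the inputs attached to $\rho_1\equiv1$. By (F3), they define a bracket-generating system on the group of invertible matrices that fix $\mathbf 1$. By the ball–box theorem [9, Theorem 2.3], there is an integer $\kappa$ such that each element $g$ near $I$ is the outcome of an input of cost $O(\|g-I\|^{1/\kappa})$.

Take $m=\lceil\epsilon^{-2\kappa}\rceil$. For admissible $(a,b)$, the matrix $I+tB_{ab}/m$ is then obtained at cost $O(\epsilon^2)$, and hence with width $O(\epsilon)$. This handles the function $1$.

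Since $B_{11}=-A_{1N}$, the matrices $\exp(\pm\delta\rho_sB_{11})$ are outcomes of inputs of cost $\delta=\epsilon^2$. Moreover,
$$\exp(\delta\rho_sB_{11})\,(I+tB_{12}/m)\,\exp(-\delta\rho_sB_{11})=I+te^{\delta\rho_s}B_{12}/m .$$
Thus $e^{\delta\rho_s}B_{12}$ is $(2^{O(\ell)},O(\epsilon))$-available. The sum rule gives $y_sB_{12}$, and Lemma 5(1) completes the proof. ∎

The next proposition is the counterpart of Lemma 1. The price of doubling depends only on how far six matrices of a frame move the profile.

**Proposition 5.1.** *Suppose that $H(k,L,w)$ holds. Let $g$ be a frame whose entries are polynomials of degree $k$, and suppose that*
$$|B^g_{ab}|_*\le\mu\qquad\text{for all distinct }a,b\in\{1,2,3\}.$$
*Let $\mu,\beta\ge1$ and $2^hk$ be moderate. Then*
$$H\Big(2^hk,\ \ 2^{O(\ell)}\big(10\lceil\beta\mu\rceil\big)^hL,\ \ w+O(\epsilon)+5h/\beta\Big)$$
*holds.*

*Proof.* The entries of $g$ are derived in the frame $I$. Apply Lemma 5(3) once for each factor of $g$, carrying along the function $1$, all the entries, and the $T_j(y_s)$ with $j\le k$. All these functions are thereby derived in the frame $g$.

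Fix $s$ and put $M=\lceil\beta\mu\rceil$. For distinct $a,b\le3$, let
$$Z^j_{ab}:=T_j(y_s)B^g_{ab}/M,$$
so that $|Z^j_{ab}|_*\le1/\beta$. The matrices with $j\le k$ are derived by the sum rule.

Suppose that the matrices with $j\le k'$ are $(L',w')$-available. Any $j\le2k'$ is a sum $i+i'$ with $0\le i,i'\le k'$. Let $\{a,b,c\}=\{1,2,3\}$. The identity $T_{i+i'}=2T_iT_{i'}-T_{|i-i'|}$ and (6) give
$$I+\frac{tZ^j_{ab}}{2M}=(I+tZ^i_{ac})(I+Z^{i'}_{cb})(I-tZ^i_{ac})(I-Z^{i'}_{cb})\Big(I-\frac{tZ_{ab}^{|i-i'|}}{2M}\Big).$$
By Lemma 4, the matrices with $j\le2k'$ are $(10ML',\,w'+5/\beta)$-available. Repeat this step $h$ times.

For $j\le2^hk$, the sum rule and Lemma 5(1) now derive $T_j(y_s)$ in the frame $g$. Finally, remove the factors of $g$ in reverse order by Lemma 5(3), again carrying along $1$ and the entries. ∎

### 5.3 Proof of Theorem 3.2

Let $Z_1,\dots,Z_q$ list the admissible $B_{ab}$, together with the matrices
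$$(I+B_{ba})B_{ab}(I-B_{ba})=B_{ab}-B_{ba}+B_{bb}-B_{aa},\qquad a\ne b,\quad a,b<N .$$
They span $\mathbb A^*$. For $p\in\mathbb R^q$, put $W(p)=\prod_j(I+p_jZ_j)$.

**Lemma 7.** *There is an analytic map $\pi$, defined near the diagonal of $Q\times Q$, with $\pi(Y,Y)=0$ and $W(\pi(Y,Y'))Y=Y'$.*

*Proof.* By (F2), the linear map $p\mapsto\sum p_jZ_jY$ is onto for each $Y\in Q$. The orthogonal complements of the kernels form an analytic vector bundle over $Q$. On this bundle, the map $(Y,p)\mapsto(Y,W(p)Y)$ identifies the zero section with the diagonal and has invertible differential along it. It is therefore an analytic diffeomorphism between neighborhoods of these sets. Its inverse defines $\pi$. ∎

We now construct frames adapted to the affine dependencies of the target.

**Lemma 8.** *Let $N\ge n+4$, and let $\hat X$ be a $C^\alpha$ target with $\hat X(0)$ null-homotopic. For every $t$ and every $k\ge1$, there is a frame $g$, whose entries are polynomials of degree $k$, such that*
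$$\|B^g_{ab}\hat X(t)\|=O(k^{-\alpha})\qquad\text{for }a,b\le3 .$$
*All bounds are uniform in $t$ and $k$. If $\hat X$ does not depend on $\sigma$, then there is a frame with constant entries for which these norms vanish.*

*Proof.* Since $N-3\ge n+1$, there is an $X_*\in Q$ in which agents $1,2,3,N$ coincide. Then $B_{ab}X_*=0$ for $b\le3$.

By (F1) and the hypothesis, the constant profile $X_*$ is homotopic to $\hat X(0)$ in $Q$. Subdivide the homotopy finely, and replace the intermediate profiles by nearby smooth ones. Continue with a uniform subdivision of the target over $[0,t]$. This gives a chain from $X_*$ to $\hat X(t)$, of length independent of $t$, whose consecutive pairs lie in a fixed compact subset of the domain of $\pi$.

By Lemma 7, $\hat X(t)=\bar gX_*$ for a frame $\bar g$ whose entries are bounded in $C^\alpha$. Replace those entries by the polynomials of Lemma 3. The resulting frame $g$ satisfies $\|g-\bar g\|=O(k^{-\alpha})$, and
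$$B^g_{ab}\hat X(t)=gB_{ab}g^{-1}(\bar g-g)X_* .$$
This proves the estimate. If $\hat X$ does not depend on $\sigma$, use a chain of constant profiles and take $g=\bar g$. ∎

It remains to turn availability into tracking. Put $t_i=i/\lceil1/\epsilon\rceil$ and
$$p^i:=\pi\big(\hat X(t_i),\hat X(t_{i+1})\big),$$
so that $\|p^i\|=O(\epsilon)$.

If the target is $C^\alpha$, then $\|p^i\|_{C^\alpha}=O(\epsilon)$, because $\pi(Y,Y')$ is a smooth matrix function applied to $Y'-Y$. If the target is analytic, compose the $p^i$ with an analytic tubular retraction onto $\Sigma$. They then extend holomorphically, with a common bound, to a fixed neighborhood of $\Sigma$. By Lemma 3, there are polynomials $\tilde p^i$ of degree $K$ with $\|\tilde p^i-p^i\|=O(\epsilon^2)$, where
$$\log K=\begin{cases}\log\ell+O(1)&\text{for an analytic target,}\\ \ell/\alpha+O(1)&\text{for a }C^\alpha\text{ target.}\end{cases} \tag{7}$$

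**Lemma 9.** *If $H(K,L,w)$ holds for each profile $X=\hat X(t_i)$, then the target can be tracked to within $O(e^w\epsilon)$ at cost $2^{O(\ell)}L$.*

*Proof.* The matrices $\tilde p^i_jZ_j$ are derived from the functions in $H(K,L,w)$, using Lemma 5(3) for the conjugated $Z_j$. They satisfy $|\tilde p^i_jZ_j|_*=O(1)$. By Lemma 4, $W(\tilde p^i)$ is the outcome of an input of cost $2^{O(\ell)}L$ and width $w+O(1)$. Run this input on $[t_i,t_{i+1}]$.

The error $\Delta_i$ at time $t_i$ satisfies $\Delta_0=0$ and
$$\Delta_{i+1}=W(\tilde p^i)\Delta_i+\big(W(\tilde p^i)-W(p^i)\big)\hat X(t_i).$$
Thus $\|\Delta_{i+1}\|\le(1+O(\epsilon))\|\Delta_i\|+O(\epsilon^2)$, and so $\|\Delta_i\|=O(\epsilon)$ for all $i$.

At a time $t\in[t_i,t_{i+1}]$, the state differs from $\hat X(t_i)$ by
$$\Phi(t,t_i)\Delta_i+(\Phi(t,t_i)-I)\hat X(t_i).$$
This is $O(e^w\epsilon)$ by the definition of width. Finally, $\|\hat X(t)-\hat X(t_i)\|=O(\epsilon)$, and the number of time steps is moderate. ∎

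*Proof of Theorem 3.2.* In each case we start from Lemma 6, reach degree $K$ by Proposition 5.1, and apply Lemma 9.

In items 1–3 we take $\beta=\ell$. The total width is then $O(1)$, so the tracking error is $O(\epsilon)$. Dividing $\epsilon$ by a constant does not affect the stated estimates.

*Items 1 and 2.* Take $g=I$, $\mu=O(1/\epsilon)$ and $h=\lceil\log K\rceil$. We obtain
$$\log J\le h\big(\ell+\log\ell+O(1)\big)+O(\ell).$$
Substituting (7) gives both bounds. A smooth target is $C^\alpha$ for every $\alpha$, which gives the last assertion of item 2.

*Item 3.* Put $h=\lceil\sqrt\ell\rceil$, and apply Proposition 5.1 in stages $j=0,1,\dots$ until the degree is at least $K$. There are $O(\sqrt\ell)$ stages, and the implied constants are the same in all of them.

At stage $j$ the starting degree is $k=2^{jh}$. For this $k$, the frame of Lemma 8 allows
$$\log\mu\le(\ell-\alpha jh)_++O(1).$$
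Each stage also contributes $O(\ell)+O(h\log\ell)$ to the logarithm of the cost. Hence
$$\log J\le\sum_{j\ge0}h\,(\ell-\alpha jh)_++O(\ell^{3/2})\le h\ell+\int_0^{\ell/\alpha}(\ell-\alpha x)\,dx+O(\ell^{3/2})=\frac{\ell^2}{2\alpha}+O(\ell^{3/2}).$$

*Item 4.* Fix $\sigma_0$, and apply the last assertion of Lemma 8 to the target $\hat X_{\sigma_0}(t)$, which does not depend on $\sigma$. The resulting matrices $B^g_{ab}$, $a,b\le3$, annihilate $\mathbf 1$ and $\hat X_{\sigma_0}(t)$. They therefore annihilate every affine image $\hat X_\sigma(t)$, and we may take $\mu=O(1)$.

Let $h=\lceil\log K\rceil=O(\ell)$. Choose a constant $\beta$ so large that $5h/\beta\le\frac12\ln(1/\epsilon)$. The cost is then $2^{O(\ell)}$, and the tracking error is $O(\sqrt\epsilon)$. Replacing $\epsilon$ by a small multiple of $\epsilon^2$ completes the proof. ∎

## 6. Conclusions

Approximate path-controllability of the ensemble formation system cannot hold at polynomial cost for all smooth targets, whatever the digraph and the analytic parameterization functions. Under the assumptions of Theorem 3.2, we have identified the worst-case cost in two regimes:

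- For analytic targets, it is $\epsilon^{-\log_2\log_2(1/\epsilon)+O(1)}$, provided that $\Sigma$ contains a circle as in Theorem 3.1(4).
- For $C^\alpha$ targets with null-homotopic initial profile and $N\ge n+4$, it is $2^{(1+o(1))\ell^2/(2\alpha)}$.

In both regimes, a directed cycle and the complete digraph have the same leading term.

For $N=n+2$ and $N=n+3$ (with $N\ge4$), and for arbitrary homotopy classes, we have only shown that the worst-case constant in the $C^\alpha$ estimate lies between $1/(2\alpha)$ and $1/\alpha$. The construction in Lemma 8 uses three independent affine dependencies, and we do not know whether fewer suffice.

## Appendix

*Proof of Lemma 3.* Put $d=r-1$ and identify $\Sigma$ with its image in $\mathbb R^d$. We have $\rho=\chi(y)$, where $\chi$ acts on each coordinate by $y\mapsto\delta^{-1}\ln(1+\delta y)$. For $\delta\le1/4$, this map is holomorphic and uniformly bounded on the polydisc of radius $2$.

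If $f\in C^\alpha(\Sigma)$, extend it to a function $F$ on $\mathbb R^d$ of comparable norm. Then $F\circ\chi$ has $C^\alpha$ norm $O(\|f\|_{C^\alpha})$ on $[-1,1]^d$, uniformly in $\delta$. Jackson's theorem [14] gives a polynomial of degree $k$ within $O(k^{-\alpha}\|f\|_{C^\alpha})$ of it on the whole cube. This proves the first assertion.

For the second, we use the following form of the Bernstein–Walsh–Siciak theorem [15]. Let $\Omega\subset\mathbb R^d$ be compact, and let $U$ be a complex neighborhood of it. There are $C,c>0$ such that every $f$ holomorphic on $U$ is within $Ce^{-ck}\sup_U|f|$, on $\Omega$, of an ordinary polynomial of degree $k$.

Take $\Omega$ to be a small compact neighborhood of $\Sigma$ in $\mathbb R^d$. We obtain a real polynomial $F$ of degree $O(\ell)$ within $\epsilon^2$ of $f$ on $\Omega$. Since $F$ is bounded on a ball contained in $\Omega$, it is at most $2^{O(\ell)}$ on each fixed bounded subset of $\mathbb C^d$. Hence $F\circ\chi$ has moderate supremum on the polydisc of radius $2$. By Cauchy's estimates, a Taylor truncation of degree $O(\ell)$ is within $\epsilon^2$ of $F\circ\chi$ on $[-1,1]^d$. This truncation is the required polynomial. ∎
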